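# A SHORT PROOF OF STRONG CONVERGENCE OF THE PARALLEL EXTRAGRADIENT SUBGRADIENT ALGORITHM FOR BILEVEL SYSTEMS OF PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Dinh, Suleiman and Ali under its original assumptions: the upper-level mapping is strongly monotone and Lipschitz continuous, and the lower-level mappings are pseudomonotone, Lipschitz continuous, satisfy a weak continuity condition and have a common solution. The proof shows that the squared error minus any fixed $\varepsilon>0$ eventually obeys a homogeneous linear inequality. It needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Bilevel system of variational inequalities, subgradient extragradient method, pseudomonotone mapping, strong convergence.

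## 1. INTRODUCTION

Let $\mathbb H$ be a real Hilbert space, let $C\subset\mathbb H$ be nonempty, closed and convex, and put $I=\{1,\dots,N\}$. Given mappings $A_i,B:\mathbb H\to\mathbb H$, write

$$\mathrm{SVIP}(A_i,C)=\{p\in C:\ \langle A_i(p),y-p\rangle\ge0\ \ \forall y\in C\}.$$

The *bilevel system of variational inequality problems* is to

$$\text{find } x^*\in\Omega:=\bigcap_{i\in I}\mathrm{SVIP}(A_i,C)\ \text{ such that }\ \langle B(x^*),y-x^*\rangle\ge0\quad\forall y\in\Omega. \tag{1.1}$$

For $N=1$, Anh [1] solved (1.1) by combining the subgradient extragradient step of Censor, Gibali and Reich [4] with a hybrid steepest descent step in the sense of Yamada [14]. Kraikaew and Saejung [9] had earlier treated a Halpern variant. Dinh, Suleiman and Ali [6] introduced a parallel algorithm for arbitrary $N$, and its strong convergence [6, Theorem 3.3] is our subject.

The proof in [6] follows a standard plan. A contraction estimate and an induction show that the iterates are bounded. A second estimate gives a recursion for the squared error. The argument then splits according to whether the error is eventually monotone, with Xu's lemma [13] for one case and Maingé's lemma [10] for the other.

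Shorter routes are known. The lemma of Saejung and Yotkaew [11] packages the two cases into one statement about real sequences; see Tan, Liu and Qin [12] for its use with extragradient methods. Barros et al. [3] treat Halpern's iteration in $\mathbb R^n$ with another sequence lemma, proved by an upcrossing argument. One can also appeal to general theorems on quasi-nonexpansive mappings, such as those in [2] and [7], which moves the work into their proofs.

The device closest to ours is to divide the lower-level residual by the step size, so that the residual must vanish wherever a certain quotient stays bounded. It appears, for example, in Colao and Foglia [5], together with boundedness of the iterates and a case distinction. It has also been combined with Xu's lemma to avoid cases once boundedness is known. We have not traced its first use, and we do not claim it.

The aim of this note is to dispense with the boundedness step, the cases and the sequence lemmas together. Under Condition A and the parameter rules of Section 3, and with $\Omega\neq\emptyset$, we prove directly that for each $\varepsilon>0$

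$$\|x_{n+1}-x^*\|^2-\varepsilon\le(1-\beta\mu\delta_n)\big(\|x_n-x^*\|^2-\varepsilon\big)\quad\text{for all large } n. \tag{1.2}$$

Here $\beta$ is the strong monotonicity constant of $B$ and $\mu\delta_n$ is the upper-level step size. Convergence follows by iterating (1.2). The point is that bounds are needed only at indices where (1.2) might fail. At those indices a single inequality, (3.5) below, supplies the bound, makes the residual vanish and gives a contradiction.

Section 2 recalls the definitions and shows that (1.1) has a unique solution. Section 3 contains the algorithm and the convergence proof. Section 4 illustrates the role of $\varepsilon$.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence. We use the standard facts that bounded sequences in $\mathbb H$ have weakly convergent subsequences and that closed convex sets are weakly closed.

**Lemma 2.1** ([8, Section 3]). *Let $K\subset\mathbb H$ be nonempty, closed and convex. The metric projection $P_K$ is nonexpansive, and for $x\in\mathbb H$ and $z\in K$,*

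$$z=P_K(x)\iff\langle x-z,y-z\rangle\le0\quad\forall y\in K.$$

**Definition 2.2.** A mapping $\phi:\mathbb H\to\mathbb H$ is called

- (a) *$\beta$-strongly monotone*, where $\beta>0$, if $\langle\phi(x)-\phi(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;
- (b) *pseudomonotone* if $\langle\phi(x),y-x\rangle\ge0$ implies $\langle\phi(y),y-x\rangle\ge0$ for all $x,y$;
- (c) *$L$-Lipschitz continuous* if $\|\phi(x)-\phi(y)\|\le L\|x-y\|$ for all $x,y$.

The next lemma consists of the classical arguments of Minty and Stampacchia. It serves only to define the limit point.

**Lemma 2.3.** *Suppose that each $A_i$ is pseudomonotone and continuous, that $B$ is $\beta$-strongly monotone and $L$-Lipschitz continuous, and that $\Omega\ne\emptyset$. Then (1.1) has exactly one solution.*

*Proof.* We have

$$\mathrm{SVIP}(A_i,C)=\{p\in C:\ \langle A_i(y),y-p\rangle\ge0\ \ \forall y\in C\}.$$

Pseudomonotonicity gives "$\subset$". For "$\supset$", replace $y$ by $p+t(y-p)$, divide by $t$ and let $t\downarrow0$. Hence $\Omega$ is closed and convex.

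Put $t=\beta/L^2$. By Lemma 2.1, the solutions of (1.1) are the fixed points of $x\mapsto P_\Omega(x-tB(x))$. This map is a contraction, since $\|x-y-t(B(x)-B(y))\|^2\le(1-\beta^2/L^2)\|x-y\|^2$. Banach's fixed point theorem completes the proof. $\square$

## 3. MAIN RESULTS

The assumptions on the mappings are those of [6].

**Condition A.**

- (A1) $B$ is $\beta$-strongly monotone and $L$-Lipschitz continuous on $\mathbb H$.
- (A2) Each $A_i$ is pseudomonotone and $\gamma$-Lipschitz continuous on $\mathbb H$.
- (A3) If $p_n\rightharpoonup p$ and $q_n\rightharpoonup q$, then $\limsup_n\langle A_i(p_n),y-q_n\rangle\le\langle A_i(p),y-q\rangle$ for all $y\in C$ and $i\in I$.

**Algorithm 1** ([6]).

**Initialization.** Choose $x_0\in\mathbb H$ and $\mu>0$. Choose step sizes $\rho_n^i\in[\rho,\hat\rho]\subset(0,1/\gamma)$ and weights $\alpha_n^i\ge\alpha>0$ with $\sum_{i\in I}\alpha_n^i=1$. Choose $\delta_n>0$ and $\gamma_n\in[0,1)$ such that

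$$\sum_n\delta_n=\infty,\qquad \lambda_n:=\frac{\mu\delta_n}{1-\gamma_n}\to0. \tag{3.1}$$

**Step 1.** For each $i\in I$, compute

$$y_n^i=P_C\big(x_n-\rho_n^iA_i(x_n)\big),\qquad v_n^i=P_{T_n^i}\big(x_n-\rho_n^iA_i(y_n^i)\big),$$

where $T_n^i=\{u\in\mathbb H:\langle x_n-\rho_n^iA_i(x_n)-y_n^i,u-y_n^i\rangle\le0\}$.

**Step 2.** Put $z_n=\sum_{i\in I}\alpha_n^iv_n^i$.

**Step 3.** Put $x_{n+1}=\gamma_nx_n+(1-\gamma_n)z_n-\delta_n\mu B(z_n)$.

**Remark 3.1.** In [6] it is required that $x_0\in C$, $\mu<2\beta/L^2$, $\delta_n\in(0,1)$, $\delta_n\to0$, $\sum_n\delta_n=\infty$, $0\le\gamma_n\le1-\delta_n$ and $\gamma_n\to\zeta<1$. These conditions imply (3.1), so every parameter choice in [6] is covered. As in the convergence analysis of [6], we consider the infinite sequence, without a stopping test.

The following lemma is all we need about Steps 1 and 2. Its inequality (3.2) is the usual subgradient extragradient estimate [4], averaged over $i$ as in [6].

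**Lemma 3.2.** *Assume (A2), (A3) and $0\in\Omega$. Then $r_n:=\|x_n\|^2-\|z_n\|^2\ge0$ for all $n$. If $r_n\to0$ and $z_n\rightharpoonup w$ along a subsequence, then $w\in\Omega$.*

*Proof.* Put $\kappa=\gamma\hat\rho<1$. Fix $n$ and $i$, and write $x,y,v,T,A,s$ for $x_n,y_n^i,v_n^i,T_n^i,A_i,\rho_n^i$. Lemma 2.1 gives $C\subset T$, so $0\in T$. We have

$$\langle x-sA(y)-v,v\rangle\ge0,\qquad\langle x-sA(x)-y,y-v\rangle\ge0,\qquad s\langle A(y),y\rangle\ge0.$$

These hold, respectively, by Lemma 2.1 for $P_T$, because $v\in T$, and by pseudomonotonicity. Adding them gives

$$\langle x-v,v\rangle+\langle x-y,y-v\rangle\ge s\langle A(x)-A(y),y-v\rangle\ge-\frac\kappa2\big(\|x-y\|^2+\|y-v\|^2\big).$$

Twice the left side equals $\|x\|^2-\|v\|^2-\|x-y\|^2-\|y-v\|^2$. Since $\|z_n\|^2\le\sum_i\alpha_n^i\|v_n^i\|^2$, averaging over $i$ yields

$$r_n\ge\alpha(1-\kappa)\sum_{i\in I}\big(\|x_n-y_n^i\|^2+\|y_n^i-v_n^i\|^2\big)\ge0. \tag{3.2}$$

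Along the given subsequence, (3.2) shows that $x_n-y_n^i$ and $x_n-v_n^i$ tend to $0$, and hence so does $x_n-z_n$. Thus $x_n\rightharpoonup w$ and $y_n^i\rightharpoonup w$, and in particular $w\in C$. For every $y\in C\subset T_n^i$,

$$\langle A_i(x_n),y-y_n^i\rangle\ge\frac1{\rho_n^i}\langle x_n-y_n^i,y-y_n^i\rangle\to0. \tag{3.3}$$

By (A3), $\langle A_i(w),y-w\rangle\ge0$ for every $i$. Hence $w\in\Omega$. $\square$

**Theorem 3.3.** *Assume (A1)–(A3) and $\Omega\ne\emptyset$. Then the sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the unique solution $x^*$ of (1.1).*

*Proof.* The solution $x^*$ exists and is unique by Lemma 2.3. Replacing $C,A_i,B,x_0$ by $C-x^*$, $A_i(\cdot+x^*)$, $B(\cdot+x^*)$, $x_0-x^*$ preserves the hypotheses and translates all iterates by $-x^*$. So we may assume $x^*=0$. With $b=B(0)$, we then have $\langle b,w\rangle\ge0$ for all $w\in\Omega$.

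Put $u_n=z_n-\lambda_nB(z_n)$ and fix $\varepsilon>0$. We claim that

$$\|u_n\|^2-\varepsilon\le(1-\beta\lambda_n)\big(\|x_n\|^2-\varepsilon\big)\quad\text{for all large } n. \tag{3.4}$$

Suppose that (3.4) fails on an infinite set $J$ of indices. Discarding finitely many, we may assume $\beta\lambda_n\le1/2$ and $L^2\lambda_n\le\beta/2$ on $J$. Strong monotonicity gives

$$\|u_n\|^2\le(1-2\beta\lambda_n)\|z_n\|^2-2\lambda_n\langle b,z_n\rangle+\lambda_n^2\|B(z_n)\|^2.$$

Combining this with the failure of (3.4) and dividing by $\lambda_n$, we obtain

$$(1-\beta\lambda_n)\frac{r_n}{\lambda_n}+\beta\|z_n\|^2+\beta\varepsilon<\lambda_n\|B(z_n)\|^2-2\langle b,z_n\rangle\qquad(n\in J). \tag{3.5}$$

The three terms on the left are nonnegative, and we use them in turn.

- Since $\|B(z_n)\|\le\|b\|+L\|z_n\|$, the right side is at most $\frac\beta2\|z_n\|^2+O(1+\|z_n\|)$. The term $\beta\|z_n\|^2$ therefore forces $\{z_n\}_{n\in J}$ to be bounded.
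- The right side is then bounded on $J$, so the first term forces $r_n\to0$ along $J$. By Lemma 3.2, a subsequence of $\{z_n\}_{n\in J}$ converges weakly to some $w\in\Omega$.
- Along this subsequence, the last term gives $\beta\varepsilon\le-2\langle b,w\rangle\le0$, a contradiction.

This proves (3.4). Now $x_{n+1}=\gamma_nx_n+(1-\gamma_n)u_n$ and $(1-\gamma_n)\lambda_n=\mu\delta_n$. By convexity of $\|\cdot\|^2$, inequality (3.4) implies (1.2) for all $n\ge m$, where $m$ is chosen so large that also $\beta\mu\delta_n<1$ for $n\ge m$. Hence, for $n>m$,

$$\|x_n\|^2-\varepsilon\le\big(\|x_m\|^2-\varepsilon\big)\prod_{k=m}^{n-1}(1-\beta\mu\delta_k).$$

The product tends to $0$ because $\sum_k\delta_k=\infty$. Thus $\limsup_n\|x_n\|^2\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to0$. $\square$

**Remark 3.4.** The last display is the elementary iteration that underlies Xu's lemma [13]. The freedom to take any $\mu>0$ is already familiar for hybrid steepest descent methods; see [7, Theorem 2.17].

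Condition (A3) is used only to pass to the limit in (3.3). At the corresponding point, the display following (3.19) in [6] uses $\langle A_i(x),x_{n_k}-x\rangle\le\langle A_i(x_{n_k}),x_{n_k}-x\rangle$. That inequality is monotonicity and does not follow from pseudomonotonicity. Lemma 3.2 does not need it.

As in [6], the theorem contains a result on best approximation.

**Corollary 3.5.** *Assume (A2), (A3) and $\Omega\neq\emptyset$. Let $x^g\in\mathbb H$, and let $\delta_n\in(0,1)$ satisfy $\delta_n\to0$ and $\sum_n\delta_n=\infty$. If Step 3 of Algorithm 1 is replaced by $x_{n+1}=\delta_nx^g+(1-\delta_n)z_n$, then $x_n\to P_\Omega(x^g)$ strongly.*

*Proof.* Apply Theorem 3.3 with $B(x)=x-x^g$, $\mu=1$ and $\gamma_n=0$. By Lemma 2.1, the solution of (1.1) is $P_\Omega(x^g)$. $\square$

## 4. AN EXAMPLE

The following example shows that $\varepsilon$ cannot be removed from (1.2). Take $\mathbb H=C=\mathbb R$, $N=1$, $A_1(x)=x$ and $B(x)=x-1$, so that $\beta=L=\gamma=1$ and $x^*=0$. Choose $x_0=0$, $\mu=1$, $\rho_n^1=1/2$, $\gamma_n=0$ and $\delta_n=(n+2)^{-1/2}$. Then $z_n=\frac34x_n$ and

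$$x_{n+1}=\tfrac34(1-\delta_n)x_n+\delta_n.$$

The inequality $(s+t)^2\le\frac{16}9s^2+\frac{16}7t^2$ gives $x_{n+1}^2\le(1-\delta_n)x_n^2+\frac{16}7\delta_n^2$. So (1.2) holds as soon as $\delta_n\le7\varepsilon/16$.

If (1.2) held with $\varepsilon=0$ for all large $n$, we would have $x_n^2=O(e^{-2\sqrt n})$. This is impossible, since $x_{n+1}\ge\delta_n$ for all $n$.

## CONCLUSION

The theorem of Dinh, Suleiman and Ali follows, under its original hypotheses, from the standard extragradient estimate and the single inequality (3.5). That inequality replaces the boundedness induction, the two cases and the lemmas on real sequences. The argument is qualitative and gives no rate of convergence.
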